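# Pull rounds versus push rounds in variance reduced optimization over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** AB-SAGA minimizes a strongly convex sum of smooth, possibly nonconvex, functions over a directed graph. Each iteration uses $c$ pull rounds, which contract by a factor $a$, and $d$ push rounds, which contract by a factor $b$. We determine what each kind of round is worth. With $n$ nodes, $M$ components per node, condition number $\kappa$, bounded directivity and $a,b\le1/2$, the number of gradients per node and per digit of accuracy is at most of order
$$M+\kappa+\kappa\sqrt{M\Big(\frac1n+ab+\frac a{\sqrt n}\Big)}.$$
We prove a worst-case lower bound that matches this up to a logarithmic factor, and up to a constant once the communication terms dominate by such a factor. Logarithmically many rounds are therefore necessary to reach the centralized rate, and the two kinds are not interchangeable. On one network with $n=M=\kappa$, the complexity is of order $\kappa^{3/2}$ with no extra rounds, $\kappa^{5/4}$ with unlimited push rounds, and $\kappa$ with $O(\log\kappa)$ pull rounds.

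## I. Introduction

When a dataset is spread over a network, communication can be spent to save gradient computations. We study this exchange for the problem
$$\mathbf P:\quad\min_{x\in\mathbb R^p}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x),$$
where only node $i$ knows the components $f_{i,j}$, and only $F$ is assumed convex. We write $M:=\max_im_i$ and $m:=\min_im_i$.

Qureshi, Xin, Kar and Khan [1] obtained AB-SAGA by combining AB/Push-Pull [2], [3] with SAGA [4]. The method mixes its estimates for $c$ rounds and its gradient trackers for $d$ rounds. They bound its complexity by $O((M+\kappa^2M/m+\kappa\psi)\log\frac1\epsilon)$, where $\psi$ measures directivity, when both $c$ and $d$ grow logarithmically with $\kappa$.

Logarithmic round counts are also used over undirected graphs. They give the factor $M+\kappa$ for convex components [5]. For nonconvex components, Liu and Low [7], building on [6], obtain $M+\kappa\sqrt M$ with SVRG and $M+M^{3/4}\sqrt\kappa$ with an accelerated method. The closest analysis without extra rounds is [8], for doubly stochastic weights. Its step-size condition for nonconvex problems has a network term of order $M^{-1/2}$. At a fixed nonzero mixing rate, its linear rate has the factor $M+M^{2/3}\kappa^{4/3}n^{-1/3}+\kappa^{5/4}+n\kappa$. These results, and the trade-offs in [9], are upper bounds. The lower bounds in [10], [12], [13] concern full gradients or persistent noise. To our knowledge, no earlier work shows that the extra rounds of a SAGA-type method are necessary, or separates the roles of $c$ and $d$.

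Our contributions are as follows. (i) We bound the complexity of AB-SAGA as a function of $c$ and $d$ over any strongly connected graph. The bound implies the complexity in [1], is linear in $\kappa$, and has no factor $M/m$. (ii) We prove matching lower bounds at bounded directivity, for every constant step-size. (iii) We deduce how many rounds of each kind are needed to attain the centralized rate.

Section II recalls the algorithm, and Section III states the results. Section IV proves the upper bound, Section V proves the lower bounds, and Section VI concludes.

**Basic Notation:** The matrix $A$ is row stochastic and $B$ is column stochastic, with limits $A^\infty=\mathbf 1\pi_r^\top$ and $B^\infty=\pi_c\mathbf 1^\top$. Let $h_r,h_c$ be the ratios of the largest to the smallest entry of $\pi_r,\pi_c$, and let $\Pi_r,\Pi_c$ be the diagonal matrices of these vectors. As in [1],
$$\sigma_A:=\|\Pi_r^{1/2}(A-A^\infty)\Pi_r^{-1/2}\|_2,\quad\sigma_B:=\|\Pi_c^{-1/2}(B-B^\infty)\Pi_c^{1/2}\|_2,\quad\psi:=\frac{\sqrt{h_rh_c}}{n\pi_r^\top\pi_c}\ge1.$$
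A bold letter $\mathbf x$ stacks $n$ local vectors, and matrices act on it blockwise. Its average is $\bar x$, and $\|\mathbf x\|^2:=\frac1n\sum_i\|x_i\|^2$. The letter $C$ denotes absolute constants, which $\lesssim$ and $\asymp$ suppress.

## II. Algorithm development

Node $i$ starts at $x_i^0$, with table points $v_{i,j}^0=x_i^0$. At time $k$ it draws an independent uniform index $s=s_i^k$ and computes
$$g_i^k=\nabla f_{i,s}(x_i^k)-\nabla f_{i,s}(v_{i,s}^k)+\frac1{m_i}\sum_j\nabla f_{i,j}(v_{i,j}^k).$$
It then sets $v_{i,s}^{k+1}=x_i^k$ and keeps the other table points. With $\mathbf w^0=\mathbf g^0$, AB-SAGA is
$$\mathbf x^{k+1}=A^c(\mathbf x^k-\alpha\mathbf w^k),\qquad\mathbf w^{k+1}=B^d(\mathbf w^k+\mathbf g^{k+1}-\mathbf g^k).\tag{1}$$
We set
$$a:=\sigma_A^c,\qquad b:=\sigma_B^d,\qquad\tilde A:=A^c-A^\infty,\qquad\tilde B:=B^d-B^\infty,\qquad\eta:=\alpha n\pi_r^\top\pi_c.$$

For intuition, note that a sampling error in $\mathbf g^k$ reaches $\mathbf x^{k+1}$ through
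$$A^cB^d=A^\infty B^\infty+A^\infty\tilde B+\tilde AB^\infty+\tilde A\tilde B.$$
The first two terms move all nodes together. The third creates disagreement from an average of $n$ independent errors, and the fourth creates it from individual errors. This suggests the parameter
$$\chi:=\begin{cases}ab&\text{if $B$ is doubly stochastic},\\ab+a/\sqrt n&\text{otherwise}.\end{cases}$$
To justify it, we must show that the second term is harmless and that the last two are harmful.

## III. Assumptions and Main Results

**Assumption 1.** The matrices $A,B$ are primitive, and $a,b\le1/2$.

**Assumption 2.** Each $\nabla f_{i,j}$ is $\ell$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $x^*$. We write $\kappa:=\ell/\mu$.

Fix the network and $c,d,\ell,\mu,\{m_i\}$. Let $\mathcal E_k(\alpha)$ be the supremum of $\frac1n\sum_i\mathbb E\|x_i^k-x^*\|^2$ over all dimensions, problems and starting points with $\|x_i^0-x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le\ell$. Define
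$$\Gamma_\alpha:=\Big(1-\limsup_{k\to\infty}\mathcal E_k(\alpha)^{1/k}\Big)^{-1},\qquad\Gamma:=\inf_{\alpha>0}\Gamma_\alpha,$$
where $\Gamma_\alpha=\infty$ if the limit superior is at least one. Thus $\Gamma$ is the factor of $\log\frac1\epsilon$ in the worst-case gradient complexity under the best constant step-size.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*
$$\omega:=1+\psi(a+b),\qquad T:=M+\kappa\omega+\kappa\sqrt{M(\omega/n+\psi\chi)}.$$
*If $0<\eta\le1/(C\mu T)$, then $\mathcal E_k(\alpha)\le C_0(1+\eta\mu/8)^{-k}$, with $C_0$ independent of $k$. In particular, $\Gamma\lesssim T$.*

For the lower bounds, let $n$ be even. Let $\zeta_i=1$ on half of the nodes (the *plus* nodes) and $\zeta_i=-1$ on the rest (the *minus* nodes). For $\varrho\in\{0,\frac13\}$, consider
$$A=\sigma_AI+\tfrac{1-\sigma_A}n\mathbf 1\mathbf 1^\top,\qquad B=\sigma_BI+\tfrac{1-\sigma_B}n(\mathbf 1+\varrho\zeta)\mathbf 1^\top.\tag{2}$$
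These matrices have the indicated contraction factors, $\psi\le\sqrt2$, and $\eta=\alpha$. Put $\Lambda:=\log(2nM\kappa)$.

**Theorem 2.** *Consider the network (2) under Assumption 1, with $m_i=M$ for all $i$.*

*(i) There is an absolute constant $C_*$ such that, if*
$$C_*\max\Big\{\frac\Lambda n,\frac{M\Lambda^2}{\kappa^2}\Big\}\le\chi\le\frac1{C_*},\tag{3}$$
*then $\Gamma\asymp\kappa+\kappa\sqrt{M\chi}\asymp T$.*

*(ii) If $a=b=\varrho=0$ and $M$ is even, then $\Gamma\asymp T_0:=M+\kappa+\kappa\sqrt{M/n}$.*

**Remark 1.** For even $n$ and $M$, the worst value of $\Gamma$ over networks with $\psi\le\sqrt2$ and contractions at most $a,b$ is
$$M+\kappa+\kappa\sqrt{M\big(1/n+ab+a/\sqrt n\big)},$$
up to a factor $O(\Lambda)$, and up to a constant under (3). Indeed, reducing $a$ by a constant factor enforces the right inequality of (3). If the left one fails, then $\kappa\sqrt{M\chi}\lesssim\Lambda T_0$ and part (ii) applies.

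**Remark 2.** Let $\psi=O(1)$, $\sigma_A,\sigma_B\le\sigma$ and $\Xi:=\min\{n,M,\kappa^2/M\}$. Under Assumption 1, the centralized complexity $T_0$ is attained once
$$c+d\ge\log_{1/\sigma}\Xi\qquad\text{and}\qquad c\ge\log_{1/\sigma}(\Xi/\sqrt n).$$
By Remark 1, both conditions are necessary in the worst case, up to an additive $O(\log_{1/\sigma}\Lambda)$. There is no corresponding condition on $d$ alone.

For example, take (2) with $\varrho=\frac13$ and $\sigma_A=\sigma_B=\sigma$ a small constant, and let $n=M=\kappa\to\infty$. Then:

| Pull rounds $c$ | Push rounds $d$ | Order of $\Gamma$ |
|---|---|---|
| $1$ | $1$ | $\kappa^{3/2}$ |
| $1$ | $\ge\log_{1/\sigma}\kappa$ | $\kappa^{5/4}$ |
| $\ge\log_{1/\sigma}\kappa$ | $1$ | $\kappa$ |

This effect comes from sampling. For the full-gradient method ($M=1$), Theorem 1 gives $O(\kappa)$ in all three rows.

**Remark 3.** The round counts of [1] give $a,b\le1/(2\kappa)$, and then $T\lesssim M+\kappa^2+\kappa\psi$. Theorem 1 therefore implies the complexity in [1]. Fewer rounds already give more. If $a,b\le1/(2\psi)$, a condition free of $\kappa$ and the data sizes, then $T\lesssim M+\kappa\sqrt M$.

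## IV. Convergence of AB-SAGA

Translate so that $x^*=0$ and $F(0)=0$, and put $\gamma:=\eta\ell$. The step-size condition makes
$$\gamma\omega,\qquad M\eta\mu,\qquad\varkappa:=M\gamma^2(\omega/n+\psi\chi)$$
smaller than any absolute constant we need. We repeatedly use $\alpha\sqrt{h_rh_c}=\eta\psi$ and
$$\|\tilde A^s\|_2\le\sqrt{h_r}\,a^s,\quad\|\tilde B^s\|_2\le\sqrt{h_c}\,b^s,\quad\|\pi_r\|_2\le\sqrt{h_r/n},\quad\|\pi_c\|_2\le\sqrt{h_c/n}.\tag{4}$$

The average $\hat x^k:=\pi_r^\top\mathbf x^k$ does not follow stochastic gradient descent. Liang, Luo and Yuan [11] handle this by telescoping the tracker over several steps. We also telescope, and then absorb the remaining term into a mirror map built from the local costs. Define
$$\Psi(x):=\tfrac12\|x\|^2+\alpha\sum_i\theta_i\big(f_i(x)-\langle\nabla f_i(0),x\rangle\big),\qquad\theta^\top:=\pi_r^\top\sum_{s\ge1}\tilde B^s.$$
By (4), $\alpha\ell\|\theta\|_1\le2\gamma\psi b\le\frac12$. Hence $\Psi$ is $\frac12$-strongly convex and $\frac32$-smooth. Its Bregman divergence satisfies $\frac14\|v-z\|^2\le D(v,z)\le\frac34\|v-z\|^2$.

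Put $G_i^k:=\nabla f_i(x_i^k)-\nabla f_i(0)$, $\varepsilon_i^k:=g_i^k-\nabla f_i(x_i^k)$ and $\tilde{\mathbf g}^k:=\mathbf G^k+\boldsymbol\varepsilon^k$, all zero for $k<0$. Unrolling (1) gives
$$\mathbf w^k=n\pi_c\bar g^k+\sum_{s\ge1}\tilde B^s(\tilde{\mathbf g}^{k+1-s}-\tilde{\mathbf g}^{k-s})+\mathbf o^k,\tag{5}$$
where $\mathbf o^k:=B^{dk}(\mathbf g^0-B^d\tilde{\mathbf g}^0)$. The blocks of $\mathbf o^0$ sum to zero, so this deterministic sequence is $O(2^{-k})$. Define $z^k$ by
$$\nabla\Psi(z^k)=\hat x^k+\alpha\pi_r^\top\sum_{s\ge1}\tilde B^s\tilde{\mathbf g}^{k-s}-\alpha\sum_{t\ge k}\pi_r^\top\mathbf o^t.\tag{6}$$
This point is determined before the draws at time $k$.

**Lemma 1.** *We have $\nabla\Psi(z^{k+1})=\nabla\Psi(z^k)-\eta\bar g^k$. For all $v,y\in\mathbb R^p$, with $\delta_y:=\bar g^k-\nabla F(y)$,*
$$\begin{aligned}D(v,z^{k+1})\le{}&D(v,z^k)+\eta\big(F(v)-F(z^{k+1})\big)-\tfrac{\eta\mu}2\|v-y\|^2\\&+\eta\langle\delta_y,v-z^k\rangle+2\eta^2\|\delta_y\|^2+\gamma\|z^k-y\|^2.\end{aligned}\tag{7}$$

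*Proof.* The first claim follows from (5), (6) and $\hat x^{k+1}=\hat x^k-\alpha\pi_r^\top\mathbf w^k$. Write $z=z^k$ and $z^+=z^{k+1}$. The three-point identity [15] gives
$$D(v,z^+)=D(v,z)-D(z^+,z)+\eta\langle\nabla F(y)+\delta_y,v-z^+\rangle.$$
Strong convexity and smoothness give
$$\langle\nabla F(y),v-z^+\rangle\le F(v)-F(z^+)-\tfrac\mu2\|v-y\|^2+\ell\|z^+-z\|^2+\ell\|z-y\|^2.$$
Finally, $\eta\langle\delta_y,z-z^+\rangle\le\frac18\|z^+-z\|^2+2\eta^2\|\delta_y\|^2$, and $\gamma\le\frac18$. ∎

We next use a small-gain argument in the manner of [14]. Fix a horizon $K$ and let $\rho^2:=1+\eta\mu/8$. For a random sequence, put $[\![q^k]\!]^2:=\sum_{k=0}^K\rho^{2k}\mathbb E\|q^k\|^2$. Let $t_{ij}(k)$ be the last time before $k$ at which node $i$ drew $j$, or $0$ if there is none. We track five errors:

1. Disagreement: $e:=[\![\mathbf e^k]\!]$, where $e_i^k:=x_i^k-\hat x^k$.
2. Mirror gap: $r:=[\![r^k]\!]$, where $r^k:=z^k-\hat x^k$.
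3. Step length: $\Delta:=[\![z^{k+1}-z^k]\!]$.
4. Table lag: $Q^2:=\max_i\frac1{m_i}\sum_j[\![z^k-z^{t_{ij}(k)}]\!]^2$.
5. Optimality gap: $\Phi:=\sum_{k=0}^K\rho^{2k}\mathbb EF(z^{k+1})$.

Set $S:=Q/\sqrt n+e+r$ and $W:=\gamma^2S^2+\gamma r^2$. We write $X\preceq Y$ for $X\le CY+C_0$, where $C_0$ is independent of $K$, the dimension and the normalized problem.

**Lemma 2.** *The following inequalities hold. The term $\psi a\Delta$ is absent if $B$ is doubly stochastic.*
$$r\preceq\gamma\psi b(\Delta+S),\qquad e\preceq\psi a\Delta+\gamma\psi ab(\Delta+S+Q),\tag{8}$$
$$\eta\Phi+\rho^{2K}\mathbb E\|z^{K+1}\|^2\preceq\frac{\gamma^2e^2}{\eta\mu}+W,\tag{9}$$
$$\Delta^2\preceq\eta^2\mu\Phi+\gamma^2S^2,\tag{10}$$
$$Q^2\preceq M^2\eta^2\mu\Phi+M^2\gamma^2e^2+MW.\tag{11}$$

*Proof. Sampling errors.* Let $q^k\ge0$ be determined before the draws at time $k$. Its table average $\hat q^k:=\frac1{m_i}\sum_jq^{t_{ij}(k)}$ satisfies
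$$\mathbb E\hat q^{k+1}=(1-1/m_i)\,\mathbb E\hat q^k+\mathbb Eq^k/m_i.\tag{12}$$
Since $M\eta\mu$ is small, $\sum_k\rho^{2k}\mathbb E\hat q^k\lesssim\sum_k\rho^{2k}\mathbb Eq^k+Mq^0$. Now
$$\mathbb E\|\varepsilon_i^k\|^2\le\frac{\ell^2}{m_i}\sum_j\mathbb E\|x_i^k-x_i^{t_{ij}(k)}\|^2,\qquad x_i^k=z^k-r^k+e_i^k.$$
It follows that $[\![\varepsilon_i^k]\!]\preceq\ell(Q+r+[\![e_i^k]\!])$. Hence $[\![\boldsymbol\varepsilon^k]\!]\preceq\ell(Q+S)$ and $[\![\varepsilon_i^k]\!]\preceq\ell\sqrt nS$. The errors of different nodes are conditionally independent and centered, so for a fixed $u\in\mathbb R^n$,
$$[\![u^\top\boldsymbol\varepsilon^k]\!]\le\|u\|_2\max_i[\![\varepsilon_i^k]\!].\tag{13}$$
In particular, $[\![\bar\varepsilon^k]\!]\preceq\ell S$. Therefore $[\![\delta_y]\!]\preceq\ell S$ for both $y=\hat x^k$ and $y=z^k$. For $y=\hat x^k$, the conditional mean of $\delta_y$ has norm at most $\ell\|\mathbf e^k\|$. We also have $[\![\mathbf G^k-\mathbf G^{k-1}]\!]\preceq\ell(\Delta+S)$.

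*Proof of (8).* Let $\hat G_i^k:=\nabla f_i(\hat x^k)-\nabla f_i(0)$. Apart from the decaying last term of (6), the difference $\nabla\Psi(z^k)-\nabla\Psi(\hat x^k)$ equals
$$\alpha\pi_r^\top\sum_{s\ge1}\tilde B^s\big[\boldsymbol\varepsilon^{k-s}+(\mathbf G^{k-s}-\mathbf G^k)+(\mathbf G^k-\hat{\mathbf G}^k)\big].$$
A delay of $s$ steps increases $[\![\cdot]\!]$ by a factor at most $\rho^s$, and $\sum_ss(\rho b)^s\lesssim b$. Thus (4), (13) and the strong convexity of $\Psi$ give the bound on $r$.

For $e$, unroll $\mathbf e^{k+1}=\tilde A(\mathbf e^k-\alpha\mathbf w^k)$ and insert (5). The first term of (5) contributes at most $C\psi a\eta[\![\bar g^k]\!]\lesssim\psi a\Delta$, by Lemma 1. It contributes nothing if $\pi_c=\mathbf 1/n$, because $\tilde A\mathbf 1=0$. The second contributes at most $C\eta\psi ab[\![\tilde{\mathbf g}^k-\tilde{\mathbf g}^{k-1}]\!]\preceq\gamma\psi ab(\Delta+S+Q)$.

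*Proof of (9).* Take $v=0$ and $y=\hat x^k$ in (7). Use $\|\hat x^k\|^2\ge\frac12\|z^k\|^2-\|r^k\|^2$ and
$$\gamma\|\mathbf e^k\|\|z^k\|\le\tfrac{\eta\mu}8\|z^k\|^2+\tfrac{2\gamma^2}{\eta\mu}\|\mathbf e^k\|^2.$$
This gives
$$\mathbb E\big[D(0,z^{k+1})+\eta F(z^{k+1})\big]\le\big(1-\tfrac{\eta\mu}6\big)\mathbb ED(0,z^k)+2\mathbb E\big[\tfrac{\gamma^2}{\eta\mu}\|\mathbf e^k\|^2+\eta^2\|\delta_y\|^2+\gamma\|r^k\|^2\big].$$
Multiply by $\rho^{2k}$ and sum.

*Proof of (10).* Take $v=y=z^k$ in (7) and sum, using
$$\sum_{k=0}^K\rho^{2k}\mathbb E[F(z^k)-F(z^{k+1})]\le F(z^0)+(\rho^2-1)\Phi.$$

*Proof of (11).* Fix $i$, and put
$$V^k:=\frac1{m_i}\sum_j\mathbb ED(z^{t_{ij}(k)},z^k),\qquad\varphi^k:=\frac1{m_i}\sum_j\mathbb EF(z^{t_{ij}(k)}).$$
Inequality (7) holds pathwise. Apply it with $v=z^{t_{ij}(k+1)}$ and $y=\hat x^k$, then average over $j$ and take expectations. The first term on the right becomes $(1-1/m_i)V^k$. The average of $v-z^k$ is
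$$\frac1{m_i}\sum_j\big(z^{t_{ij}(k)}-z^k\big)-\frac1{m_i}\big(z^{t_{is}(k)}-z^k\big),\qquad s=s_i^k.$$
The first part is determined before the draw, so it meets only the conditional mean of $\delta_y$. By Young's inequality, the two parts contribute at most
$$\frac{V^k}{4m_i}+4m_i\gamma^2\mathbb E\|\mathbf e^k\|^2\qquad\text{and}\qquad\frac{V^k}{4m_i}+\frac{4\eta^2}{m_i}\mathbb E\|\delta_y\|^2.$$
By (12), $\varphi^{k+1}-\mathbb EF(z^{k+1})=m_i(\varphi^{k+1}-\varphi^{k+2})$. Hence
$$V^{k+1}\le\big(1-\tfrac1{2m_i}\big)V^k+\eta m_i(\varphi^{k+1}-\varphi^{k+2})+C\,\mathbb E\big[M\gamma^2\|\mathbf e^k\|^2+\eta^2\|\delta_y\|^2+\gamma\|r^k\|^2\big].$$
Summation by parts and (12) give $\sum_{k=0}^K\rho^{2k}(\varphi^{k+1}-\varphi^{k+2})\preceq\eta\mu\Phi$. Summing the recursion, with $V^0=0$, proves (11). ∎

**Proof of Theorem 1:** Substitute (9) in (10) and (11). Since $\eta\mu\le\gamma$ and $M\eta\mu\le1$,
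$$\Delta\preceq\gamma S,\qquad Q^2\preceq M^2\gamma^2e^2+MW.$$
Then (8) gives $r\preceq\gamma\psi bS$ and $e\preceq\gamma\psi aS+\gamma\psi abQ$. Because $\gamma\omega$ is small, the definition of $S$ yields $S\preceq(n^{-1/2}+\gamma\psi ab)Q$.

Returning to (8), we obtain $e\preceq\gamma\psi\chi Q$ in both cases of the definition of $\chi$. Moreover,
$$W\preceq\gamma^2(1+\gamma\psi^2b^2)S^2\preceq\gamma^2\omega S^2\preceq\gamma^2(\omega/n+\psi\chi)Q^2.$$
Therefore $Q^2\preceq(\varkappa^2+\varkappa)Q^2$. All sums are finite and $\varkappa$ is small, so $Q$ is bounded uniformly in $K$. The same then holds for $e$, $r$ and $W$, and (9) bounds $\rho^{2k}\mathbb E\|z^k\|^2$. The theorem follows from $x_i^k=z^k-r^k+e_i^k$. ∎

## V. Lower Bounds

Consider the network (2). If all components equal $hx^2/2$, then $\mathbb E\bar x^k=(1-\alpha h)^k\bar x^0$. Taking $h=\ell$ and $h=\mu$ shows that, whenever $\Gamma_\alpha$ is finite,
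$$\alpha<2/\ell,\qquad\Gamma_\alpha\ge\frac1{2\alpha\mu}\ge\frac\kappa4.\tag{14}$$
We fix such an $\alpha$. For Theorem 2(i), it remains to prove $\Gamma_\alpha\gtrsim T_1:=\kappa\sqrt{M\chi}$.

In our construction, a scalar $u$ travels from $1$ to $0$ through a sequence of cells. Entering a cell makes the gradient tables out of date, and the resulting noise separates the nodes. Each cell contains a barrier that cancels in $F$ but does not cancel between separated nodes. The barrier holds $u$ back for $M/10$ steps.

### A. The hard problem

We choose a small absolute constant $\epsilon_0$, and then choose $C_*$ large in terms of $\epsilon_0$. In Lemma 3 and the construction, constants $C$ depend on neither. Put $L:=\epsilon_0\ell$, and from now on let $\gamma:=\alpha L\le2\epsilon_0$. If $\gamma^2M\chi<1/\epsilon_0$, then (14) already gives $\Gamma_\alpha\gtrsim T_1$. We therefore assume $\gamma^2M\chi\ge1/\epsilon_0$.

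There are two cases:

- *Case 1:* $\varrho=0$ or $b\ge n^{-1/2}$. Then $\chi\le2ab$, and we set $\delta:=1/100$.
- *Case 2:* $\varrho=\frac13$ and $b<n^{-1/2}$. Then $\chi\le2a/\sqrt n$, and we set $\delta:=a/100$.

In both cases, (3) and our choices make $M$, $n\chi$ and $L/\mu$ large, and give
$$a\le100\delta,\qquad\max\big\{ab,\ \sqrt{\Lambda/n},\ 1/(\gamma M)\big\}\le\epsilon_0\delta.\tag{15}$$
Define
$$\vartheta:=\frac{384\mu}{\epsilon_0L\gamma\chi}\le\frac{384M}{\epsilon_0^2T_1}.\tag{16}$$
By (3), $\vartheta\Lambda$ is as small as we wish. For $l\ge0$, put
$$R_l:=(1-10\vartheta)^l,\quad D_l:=\vartheta R_l,\quad o_l:=R_l-5D_l,\quad\tau_l:=\frac{\gamma D_l}n,\quad\lambda_l:=\frac{n\chi\tau_l}{24}.$$
Cell $l$ is the interval $[R_{l+1},R_l]$, with center $o_l$. Note that $\epsilon_0L\lambda_l=16\mu R_l$ and $240\lambda_l\le D_l$.

Fix four smooth bounded functions with bounded derivatives:

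- $\phi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.
- $\beta$ has $\beta'=-1$ on $[-1,1]$, and vanishes outside $[-2,2]$.
- $\mathrm{sat}(t)=t$ on $[-1,1]$.
- $\mathrm{on}$ takes values in $[0,1]$, equals $0$ for $t\le\frac12$, and equals $1$ for $t\ge1$.

For a horizon $K$, the variable is $(u,\xi_0,\dots,\xi_K)$. Block $\xi_l$ has one coordinate $\xi_{l,r,j}$ for each plus node $r$ and each index $j$. Let $\mathcal C_l$ be the convex set on which all these coordinates are at most $(1+2\delta)\tau_l$. Define
$$f_{i,j}:=\frac\mu2u^2+\frac L2\|\xi\|^2+\sum_{l=0}^K(P_{l,i,j}+\zeta_iW_l).$$
Here $P_{l,i,j}:=0$ at minus nodes, while at plus nodes
$$P_{l,i,j}:=-LD_l^2\,\phi\Big(\frac{u-o_l}{D_l}\Big)\Big[\mathrm{sat}\Big(\frac{\xi_{l,i,j}}{D_l}\Big)-\frac1M\sum_{j'}\mathrm{sat}\Big(\frac{\xi_{l,i,j'}}{D_l}\Big)\Big].$$
The barrier is
$$W_l:=\epsilon_0L\lambda_l^2\,\beta\Big(\frac{u-o_l}{\lambda_l}\Big)\,\mathrm{on}\Big(\frac{\operatorname{dist}(\xi_l,\mathcal C_l)}{\lambda_l}\Big).$$

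At distance $t>0$ from a convex set, the distance function has a unit gradient with local Lipschitz constant $O(1/t)$. The terms of different cells have disjoint supports in $u$. Hence each $f_{i,j}$ is $CL$-smooth, and so $\ell$-smooth. The added terms cancel in the average, so $F=\frac\mu2u^2+\frac L2\|\xi\|^2$ is $\mu$-strongly convex. Also $x^*=0$ and $\nabla f_i(0)=0$. Every node starts at $(u,\xi)=(1,0)$.

### B. The trajectory

Let $k_l$ be the first time at which $\bar u^k\le R_l$. *Stage $l$* consists of the times $k_l\le k<k_{l+1}$.

For a fixed coordinate $(r,j)$ of block $l$, let $X_i^k$ be its value at node $i$, in units of $\tau_l$. Let $N_i^k$ be the sampling error in this coordinate that comes from the terms $\frac L2\|\xi\|^2+\zeta_iW_l$, in units of $L\tau_l$. Divide time into periods of length $t_0:=\lceil4M\Lambda\rceil$. We call a history *good* if (G1)–(G3) hold at each of its draws, where $l$ is the stage of the draw time $k$, and (G4) holds.

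- (G1) The average sampling error in the coordinate $u$ is at most $\mu R_l/2$ in absolute value.
- (G2) For every coordinate $(r,j)$ of block $l$, $\big|\frac1n\sum_{i\ne r}N_i^k\big|\le30\sqrt{\Lambda/n}$.
- (G3) If $k<k_l+M/10$, at least $n/4$ plus nodes draw a *fresh* index, meaning one that they have not yet drawn in this stage.
- (G4) In every completed period, every node draws every index.

**Lemma 3.** *Suppose the history before time $k$ is good, and $k$ is in stage $l$. Then:*

*(I1) $\bar u^k\le R_l+D_l$ and $|u_i^k-\bar u^k|\le\lambda_l/10$. If $k\ge1$, also $|\bar u^k-\bar u^{k-1}|\le\lambda_l/10$.*

*(I2) For each coordinate $(r,j)$ of block $l$, $|X_r^k|\le2+8abn$, and $|X_i^k|\le1+2\delta+a$ for $i\ne r$. At minus nodes, $X_i^k\le1+2\delta$.*

*(I3) If $k\le k_l+M/10$, then $\bar u^k\ge o_l-\lambda_l/10$. Every completed stage has lasted at least $M/10$ steps.*

*Proof.* The claims hold at time $0$. Assume that they hold through time $k$ and that the history through the draw at time $k$ is good. We drop the subscript $l$.

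By (I1), only the terms $P$ and $W$ of the current cell can be nonzero near the iterates. In particular, block $l$ is zero through time $k_l$, and its gradients and trackers are zero before that time. By (I2), its coordinates have size at most $10n\chi\tau=240\lambda\le D$, so $\mathrm{sat}$ acts as the identity.

*Step 1: the coordinate $u$.* At the current iterates, every component has $u$-derivative at most $CL\lambda$ in absolute value. By (G4), table entries are at most $2t_0$ steps old. By (I3), they therefore come from the last $C\Lambda$ stages. The scales of these stages differ by a factor at most $2$, since $\vartheta\Lambda$ is small. So the $u$-coordinate of $g_i^k$ is at most $CL\lambda$ in absolute value, whichever index is drawn.

At an earlier time $t$, the same argument gives the bound $CL\lambda(3/2)^{k-t}$. Since $a,b\le\frac12$, unrolling (1) for the matrices (2) gives
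$$|\bar u^{k+1}-\bar u^k|,\ |u_i^{k+1}-\bar u^{k+1}|\le C\gamma\lambda\le\lambda_{l+1}/10.$$
If $\bar u^k\le R$, then $\bar u^{k+1}\le R+D$. If $\bar u^k>R$, no term $P$ or $W$ is active. The average $u$-derivative is then $\mu\bar u^k>\mu R$, and (G1) makes $\bar u$ decrease. This proves (I1).

*Step 2: the block $\xi_l$.* Fix $(r,j)$. Let $Y^k\in[0,1]$ be the value of $\phi((u-o)/D)$ at the table point $v_{r,j}^k$. Let $U_i^k$ be this coordinate of $-\alpha g_i^k/\tau$. The SAGA formula gives
$$U_i^k=-\gamma(X_i^k+J_i^k+N_i^k)+n\,1_{\{i=r\}}\big(Y^{k+1}-Y^k+\iota^k\big),\qquad|\iota^k|\le2/M,\tag{17}$$
where $L\tau J_i^k$ is the partial derivative of $\zeta_iW_l$.

The derivative of $\mathrm{on}$ vanishes at distances below $\lambda/2$, so $|J_i^k|\le C\epsilon_0(X_i^k-1-2\delta)_+$. Thus $|J_i^k|\le C\epsilon_0a$ and $|N_i^k|\le6$ for $i\ne r$. At node $r$, both quantities are at most $C(1+abn)$.

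Define $H^{k_l}:=0$ and $H^{k+1}:=(1-\gamma)H^k+Y^{k+1}-Y^k$. Then
$$Y^{k+1}-H^{k+1}=(1-\gamma)(Y^k-H^k)+\gamma Y^k,$$
so $Y^k-H^k\in[0,1]$ and $|H^k|\le1$. We have $\bar X^{k+1}=\bar X^k+\bar U^k$. Averaging (17) and summing the geometric series, (G2) and (15) give
$$|\bar X^{k+1}-H^{k+1}|\le C\big(1/(\gamma M)+\epsilon_0a+\sqrt{\Lambda/n}+ab\big)\le\delta.\tag{18}$$

Next put $q_i^k:=U_i^k-(1+\varrho\zeta_i)\bar U^k$. By (1) and (2), this coordinate of $-\alpha w_i^k/\tau$ equals $(1+\varrho\zeta_i)\bar U^k+\Omega_i^k$, where
$$\Omega_i^k=b\Big(q_i^k-(1-b)\sum_{t<k}b^{k-1-t}q_i^t\Big).$$
Unrolling the update of $\mathbf x$ gives
$$X_i^{k+1}=\bar X^{k+1}+\varrho\zeta_ia\Big(\bar X^{k+1}-(1-a)\sum_{t\le k}a^{k-t}\bar X^t\Big)+E_i,\tag{19}$$
where $E_i:=\sum_{t\le k}a^{k+1-t}\Omega_i^t$ satisfies
$$|E_i-ab\,q_i^k|\le3ab\max_{t<k}|q_i^t|.\tag{20}$$

By (18), $|\bar U^t|\le2+2\delta$. Then (17) gives $|q_i^t|\le3$ for $i\ne r$ and $|q_r^t|\le2n$. Hence $|E_i|\le12ab\le\delta$ for $i\ne r$, and $|E_r|\le8abn$. The first two bounds of (I2) follow from (19). At a minus node, $X_i^{k+1}-E_i$ is a convex combination of values of $\bar X$. This gives the third bound.

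*Step 3: fresh draws switch the barrier on.* Suppose that at a time $t<k_l+M/10$ of the stage, all nodes have $|u_i^t-o|\le D$. Let a plus node $r$ draw a fresh index $j$. For the coordinate $(r,j)$, $Y$ and $H$ vanish through time $t$ and equal $1$ at time $t+1$. By (18), $|\bar X|\le\delta$ through time $t$, and $\bar X^{t+1}\ge1-\delta$.

In Case 1, (17) gives $|q_r|\le n/20$ before time $t$, and $q_r^t\ge19n/20$. By (20), $E_r\ge\frac45abn$. Hence $X_r^{t+1}$ exceeds $1+2\delta$ by at least $abn/2\ge n\chi/4$. Node $r$ is therefore at distance at least $\lambda$ from $\mathcal C_l$.

In Case 2, (19) shows that at every plus node $i\ne r$, the value $X_i^{t+1}$ exceeds $1+2\delta$ by at least
$$\tfrac a3(1-2\delta)-4\delta\ge\tfrac a4.$$
By (G3), each plus node has at least $n/4-1\ge n/9$ such coordinates. Its distance from $\mathcal C_l$ is at least $a\sqrt n\,\tau/12\ge\lambda$.

In both cases, the factor $\mathrm{on}$ equals $1$ at $n/4$ or more plus nodes at time $t+1$. By (I2), it equals $0$ at every minus node.

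*Step 4: the barrier holds.* By (I1), the stage starts with $\bar u>o$. Let $k\le k_l+M/10$. If $\bar u^k>o$, Step 1 gives $\bar u^{k+1}\ge o-\lambda/10$.

Otherwise $\bar u^k\in[o-\lambda/10,o]$ and $k>k_l$. At times $k-1$ and $k$, all nodes then have $|u_i-o|\le3\lambda/10$, where $\phi=1$, $\phi'=0$ and $\beta'=-1$. By Step 3 with $t=k-1$, the average $u$-derivative at time $k$ is at most
$$\mu R-\epsilon_0L\lambda/4=-3\mu R.$$
By (G1), $\bar u^{k+1}\ge\bar u^k$. This proves (I3). ∎

**Proof of Theorem 2(i):** Condition on a good history before time $k$. The errors in (G1) and (G2) are centered and independent across nodes. Steps 1 and 2 bound them by $CL\lambda_l$ and $6$, respectively, using only that history. In (G3), each plus node independently draws a fresh index with probability at least $9/10$.

Since $n/\Lambda\ge C_*$, Hoeffding's inequality and a union bound show that (G1)–(G3) fail at time $k$ with probability at most $e^{-6\Lambda}$. In a given period, (G4) fails with probability at most $nMe^{-4\Lambda}$. As $t_0\le e^{3\Lambda}$, a good history stays good for one more period with probability at least $1-e^{-\Lambda}$.

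On a good history, time $K$ lies in a stage $l\le10K/M$, and $\bar u^K>R_{l+1}$. Therefore
$$\mathcal E_K(\alpha)\ge(1-e^{-\Lambda})^{K+1}(1-10\vartheta)^{20K/M+2}.$$
By (16), $1/\Gamma_\alpha\le e^{-\Lambda}+C\vartheta/M\lesssim1/T_1$. Together with (14), this proves the lower bound. Under (3) we have $T\asymp\kappa+T_1$, so Theorem 1 matches it. ∎

### C. Exact averaging

**Proof of Theorem 2(ii):** The upper bound is Theorem 1. For the lower bound, all nodes hold the same scalar $x^k$, with $x^0=1$. In both examples below, $x^{k+1}=(1-t)x^k-\alpha\bar\varepsilon^k$, where $t:=\alpha\mu$. Write $v_j^k$ for the table points of node $1$.

First let every component be $\mu x^2/2$. The sampling variance of node $1$ gives
$$\mathbb E(x^{k+2})^2\ge\frac{t^2}{2Mn^2}\,\mathbb E(v_1^{k+1}-v_2^{k+1})^2.$$
With probability $(1-1/M)^k/M$, index $1$ is not drawn before time $k$ and index $2$ is drawn at time $k$. On this event, the last square equals $(1-x^k)^2\ge\frac12-(x^k)^2$. Hence $\mathbb E(x^k)^2$ cannot decay at a faster rate than $(1-1/M)^k$, and $\Gamma_\alpha\ge M$. This settles the case $\kappa<6$.

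For $\kappa\ge6$, let $f_{i,j}=(\mu+\varsigma_j\ell/2)x^2/2$, where the signs $\varsigma_j=\pm1$ sum to zero. Put $d_j^k:=x^k-v_j^k$, and let $\langle\cdot\rangle$ denote the average over $j$. Let $X,N,Q,Y$ be the sums over all $k$ of
$$\mathbb E(x^k)^2,\qquad\mathbb E(\bar\varepsilon^k)^2,\qquad\mathbb E\langle(d_j^k)^2\rangle,\qquad\mathbb E\,x^k\langle d_j^k\rangle.$$
They are finite because $\Gamma_\alpha<\infty$, and $Q>0$. Summing the recursions for $x^2$, $\langle v_j^2\rangle$ and $x\langle d_j\rangle$ gives
$$t(2-t)X=1+\alpha^2N,\qquad Q=M+2Y,$$
$$\nu Y=\alpha^2N-t(1-t)X+\frac\alpha M\sum_k\mathbb E\,\bar\varepsilon^kd^k_{s_1^k},$$
where $\nu:=1-(1-t)(1-1/M)\in[1/M,\,t+1/M]$. Consequently,
$$\nu Q\ge\alpha^2N-\frac{2\alpha}M\sqrt{NQ}\ge\frac{\alpha^2N}2-\frac{2Q}{M^2}.\tag{21}$$

The variable $Z^k:=\langle\varsigma_jd_j^k\rangle$ starts at zero and satisfies
$$\mathbb E(Z^{k+1})^2=(1-2/M)\,\mathbb E(Z^k)^2+\mathbb E\langle(d_j^k)^2\rangle/M^2.$$
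Thus $\sum_k\mathbb E(Z^k)^2=Q/(2M)\le Q/4$. By symmetry between the nodes, $nN$ is the sum of the expected variances over $j$ of $(\mu+\varsigma_j\ell/2)d_j^k$. The triangle inequality now gives
$$\sqrt{nN}\ge\big(\sqrt3\,\ell/4-\mu\big)\sqrt Q\ge\ell\sqrt Q/4.$$

With (21), this yields $t^2\kappa^2\lesssim n(t+1/M)$. If $t\le1/M$, then (14) gives $\Gamma_\alpha\gtrsim\kappa\sqrt{M/n}$. Otherwise it gives $\Gamma_\alpha\gtrsim\kappa^2/n$, and the geometric mean with $\Gamma_\alpha\ge M$ gives the same bound. ∎

## VI. Conclusions

At bounded directivity, the round counts of AB-SAGA enter its worst-case complexity through the single quantity $ab+a/\sqrt n$. Incomplete pushing alone only changes the mirror map that the method follows. Incomplete pulling lets sampling noise separate the nodes, and nonconvex local costs turn this separation into a polynomial slowdown.

The lower bounds apply to AB-SAGA with a constant step-size. They use weighted complete graphs and a dimension that grows with the horizon. The sharp dependence on large $\psi$, and the regime $\max\{a,b\}>1/2$, are not settled here.

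## References

[1] M. I. Qureshi, R. Xin, S. Kar, and U. A. Khan, "Variance reduced stochastic optimization over directed graphs with row and column stochastic weights," arXiv:2202.03346.

[2] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Systems Letters*, 2018.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," arXiv:1810.06653.

[4] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," arXiv:1407.0202.

[5] H. Ye, W. Xiong, and T. Zhang, "PMGT-VR: A decentralized proximal-gradient algorithmic framework with variance reduction," arXiv:2012.15010.

[6] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," *ICML*, 2018.

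[7] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," arXiv:2402.02356.

[8] R. Xin, U. A. Khan, and S. Kar, "A fast randomized incremental gradient method for decentralized non-convex optimization," arXiv:2011.03853.

[9] A. S. Berahas, R. Bollapragada, and S. Gupta, "Balancing communication and computation in gradient tracking algorithms for decentralized optimization," arXiv:2303.14289.

[10] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928.

[11] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075.

[12] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[13] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958.

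[14] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, 2017.

[15] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, 1993.
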